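# TWO LOWER BOUNDS FOR SOLUTION SETS OF MULTIOBJECTIVE FRACTIONAL PROGRAMS UNDER TWO-SIDED PRE-INVEXITY

Claude

*Autonomous unpublished manuscript*

The duality theory of Coladas, Li and Wang assumes that the numerators, the constraints, the denominators and the negatives of the denominators are pre-invex with one kernel. We show that this hypothesis admits non-affine positive denominators only at the price of degenerate solutions, in two senses. For $C^1$ data, a weakly efficient solution near which the denominators are not all affine lies on a nontrivial continuum of such solutions. For polynomial denominators of degrees $d_i\geqslant1$, not all affine, the solutions at least as good as a given one form a set of Hausdorff dimension at least $\min\{\sum(d_i-1),\,b\}$. Here $b$ is the codimension of the real singular cone of the nonlinear leading forms. The second bound requires continuous data and kernel segments that end in the domain. It is attained for all such degrees and every $b$.

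## 1. INTRODUCTION

Duality theorems for multiobjective fractional programs usually restrict the denominators in one of two ways. Either they are affine, or they are concave and the numerators are nonnegative, as in Egudo [**5**]. Khan and Hanson [**6**] studied ratios under invexity. Coladas, Li and Wang [**3**] generalised the affine case by means of the pre-invex functions of Weir and Jeyakumar [**14**]. They assumed that the numerators $f$, the constraints $g$, the denominators $l$ and their negatives $-l$ are pre-invex with a common kernel. On this basis they obtained a saddle point theorem, and weak and strong duality for two dual problems.

We ask how far this hypothesis reaches beyond affine denominators, and we answer with two lower bounds on the solution set.

The first bound concerns $C^1$ data. If $l$ is not affine near a weakly efficient solution, then that solution lies on a nontrivial continuum of solutions. The same holds for the stationary points that define the two duals. Hence the usual converse duality hypotheses, a nonsingular Hessian or a strictly convex Lagrangian [**9**, Chapter 8], can be added to the theory of [**3**] only where $l$ is locally affine.

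The second bound grows with the nonlinearity of $l$. It requires continuous $f$ and $g$, and segments of the kernel that end in the domain. For generic polynomial denominators of degrees $d_i$, the solutions at least as good as a given one have dimension at least $\sum(d_i-1)$. We prove a version for every non-affine polynomial $l$, and a version for smooth $l$ under a condition at a single point. The polynomial bound is exact for all degrees, and it fails without the assumption on endpoints. We also find that, when some $d_i\geqslant2$, the denominators allowed in [**3**] fill an open set of polynomial maps if the number of variables is at least $\sum d_i$, and a null set otherwise.

We know of no earlier bound of this kind. Ansari, Schaible and Yao [**1**] described solution sets when an objective and its negative are both pseudo-invex. Páles [**11**] characterised maps that preserve all segments, whereas here only the segments chosen by an unknown kernel are controlled. Several of our tools are borrowed. The proof of Theorem 3.1 contains a mountain pass deformation; see [**12**] for related connectedness results for invex functions. The number $\sum(d_i-1)$ is familiar from the theory of lines on complete intersections, and Proposition 4.2 is an elementary real form of the fact that a line through a general point is free [**4**, Chapters 2 and 4]. The use of higher Taylor forms to detect lines is classical [**8**]. The invariant $b$ is a real variant of the one used by Birch [**2**].

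## 2. PRELIMINARIES

For vectors, $\leqq$ and $<$ are read componentwise, and $e=(1,\dots,1)^T$. We write $|\cdot|$ for the Euclidean norm, $Dl$ for the Jacobian of $l$, and $\mathcal H^k$ for $k$-dimensional Hausdorff outer measure. The words "null" and "almost every" refer to Lebesgue measure. We study the problem

$$
(\text{VFP})\qquad
\begin{cases}
\text{V-minimise} & F(x)=\left(\dfrac{f_1(x)}{l_1(x)},\dots,\dfrac{f_m(x)}{l_m(x)}\right)^T\\[2mm]
\text{subject to} & x\in X=\{x\in X'\mid g(x)\leqq0\},
\end{cases}
$$

where $X'\subset\mathbb R^n$ is nonempty and open, $g$ takes values in $\mathbb R^p$, and $l>0$ on $X'$.

DEFINITION 2.1: A point $\overline x\in X$ is *weakly efficient* if no $x\in X$ has $F(x)<F(\overline x)$. For $\overline x\in X$, put

$$S(\overline x)=\{x\in X\mid F(x)\leqq F(\overline x)\}.$$

If $\overline x$ is weakly efficient, so is every point of $S(\overline x)$. If $\overline x$ is efficient, then $S(\overline x)$ is the set of solutions with value $F(\overline x)$.

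DEFINITION 2.2: (VFP) satisfies **(H)** if there is a kernel $\eta:X'\times X'\to\mathbb R^n$ such that, for all $x,y\in X'$ and $t\in(0,1)$, the point $y_t=y+t\eta(x,y)$ lies in $X'$ and

$$
\begin{aligned}
f(y_t)&\leqq tf(x)+(1-t)f(y),\\
g(y_t)&\leqq tg(x)+(1-t)g(y),\\
l(y_t)&=tl(x)+(1-t)l(y).
\end{aligned}\tag{2.1}
$$

It satisfies **(E)** if, in addition, $y+\eta(x,y)\in X'$ for all $x,y\in X'$.

REMARK 2.1. Condition (H) is the standing hypothesis of [**3**]. Condition (E) is part of the usual definition of an invex set [**10**], but it is not assumed in [**3**]. No regularity of $\eta$ is assumed anywhere below.

For $x\in X'$, put

$$Z(x)=\{z\in X'\mid l(z)=l(x),\ f(z)\leqq f(x),\ g(z)\leqq g(x)\}.$$

Then $Z(\overline x)\subset S(\overline x)$ for every $\overline x\in X$. Let $r$ be the dimension of the affine hull of $l(X')$.

DEFINITION 2.3: A subset $Z$ of a level set of $l$ in $X'$ is a *centre* if, for every $y\in X'$, there is $z\in Z$ such that $[y,z]\subset X'$ and $l$ is affine on $[y,z]$.

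LEMMA 2.1. *Assume* (H).

(i) *If* (E) *holds and $f,g,l$ are continuous, then $Z(x)$ is a centre for every $x\in X'$.*

(ii) *If $l$ is $C^1$, then every nonempty level set of $l$ in $X'$ is a centre and a $C^1$ submanifold of dimension $n-r$.*

PROOF: For (i), let $t\to1$ in (2.1).

For (ii), differentiation of (2.1) at $t=0$ gives

$$Dl(y)\eta(x,y)=l(x)-l(y).\tag{2.2}$$

Thus $l$ is a submersion into the affine hull of $l(X')$. Its level sets have dimension $n-r$, and its image is relatively open. Given $w\in l(X')$ and $y\in X'$, we can therefore find $\delta>0$ and $x\in X'$ with $l(x)=w+\delta(w-l(y))$. For $t=1/(1+\delta)$, (2.1) gives $l(y_t)=w$. $\square$

LEMMA 2.2. *Let $k\geqslant1$ be an integer, and let $A\subset\mathbb R^N$ satisfy $\mathcal H^k(A)=0$.*

(i) *$\mathcal H^{k+s}(A\times\mathbb R^s)=0$ for every integer $s\geqslant0$.*

(ii) *Let $\Phi$ be a $C^1$ map from an open subset of $\mathbb R^n\times\mathbb R^N$ to $\mathbb R^k$. Then the set of $y$ for which some $z\in A$ satisfies $\Phi(y,z)=0$ and $\operatorname{rank}D_y\Phi(y,z)=k$ is null.*

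PROOF: Cover $A$ by balls of radii $\delta_\nu<1$ with $\sum\delta_\nu^k$ arbitrarily small. The product of the $\nu$th ball with a unit cube of $\mathbb R^s$ is covered by $O(\delta_\nu^{-s})$ sets of diameter $O(\delta_\nu)$. This proves (i).

In (ii) we may suppose $k\leqslant n$. Near each pair in question, the implicit function theorem expresses the zeros of $\Phi$ as $y=\Psi(z,u)$, with $u\in\mathbb R^{n-k}$ and $\Psi$ Lipschitz. By (i), the points obtained from $z\in A$ form a null set. Countably many such neighbourhoods cover all the pairs. $\square$

DEFINITION 2.4: A finite family of homogeneous polynomials is *regular* if their gradients are linearly independent at every nonzero real common zero.

Almost every family of prescribed positive degrees is regular. Indeed, evaluation at a nonzero point is a surjective linear function of the coefficients, so the parametric form of Sard's theorem applies.

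We shall also use two standard facts about semialgebraic sets [**13**, Chapters 6 and 7]. Such a set is a finite union of $C^1$ submanifolds. If the projection of a semialgebraic subset of $\mathbb R^n\times\mathbb R^N$ to $\mathbb R^n$ is not null, then the subset contains the graph of a $C^1$ map on a nonempty open subset of $\mathbb R^n$.

## 3. LOWER BOUND I

Condition (E) is not needed in this section.

THEOREM 3.1. *Assume* (H), *let $f,g,l$ be $C^1$, and let $\overline x\in X'$. If $l$ is not affine on any neighbourhood of $\overline x$, then $\overline x$ belongs to a compact connected subset of $Z(\overline x)$ with more than one point.*

PROOF: Write $Z=Z(\overline x)$ and

$$\theta(y)=|l(y)-l(\overline x)|^2+|(f(y)-f(\overline x))^+|^2+|(g(y)-g(\overline x))^+|^2,$$

where $^+$ denotes the componentwise positive part. The function $\theta$ is $C^1$ and nonnegative, and its zero set is $Z$. By (2.1),

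$$\theta\big(y+t\eta(\overline x,y)\big)\leqslant(1-t)^2\theta(y),\qquad 0\leqslant t<1.\tag{3.1}$$

Differentiation at $t=0$ shows that $\nabla\theta\neq0$ outside $Z$.

Suppose that the conclusion fails. Take a closed ball $B_0\subset X'$ centred at $\overline x$. The component of $\overline x$ in the compact set $Z\cap B_0$ is $\{\overline x\}$. Hence $\overline x$ has arbitrarily small neighbourhoods in $Z\cap B_0$ that are both relatively open and closed. Thickening them slightly, we obtain arbitrarily small open neighbourhoods of $\overline x$ in $\mathbb R^n$ whose boundaries miss $Z$.

Fix one such neighbourhood $O$, with closure in $B_0$, and put

$$c=\min_{\partial O}\theta>0,\qquad K=\{y\in O\mid\theta(y)\leqslant c/2\}.$$

The set $K$ is compact and contains a ball $B$ centred at $\overline x$. Let $y\in B$ and $z=y+\eta(\overline x,y)$. By (3.1), the segment $[y,z)$ cannot meet $\partial O$. Therefore $[y,z]\subset K$ and $z\in Z$.

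We claim that $z=\overline x$. Otherwise choose a smaller neighbourhood $O'$ of the same kind with $z\notin\operatorname{cl}O'$, and choose $\varepsilon>0$ with

$$2\varepsilon<\min\Big\{c/2,\ \min_{\partial O'}\theta\Big\}.$$

On the compact set $K_\varepsilon=\{x\in K\mid\theta(x)\geqslant\varepsilon\}$ we have $|\nabla\theta|\geqslant\delta$ for some $\delta>0$. The gradient is uniformly continuous on $\operatorname{cl}O$. So, for small $\tau>0$, the continuous map $Q(x)=x-\tau\nabla\theta(x)$ sends $K$ into $O$ and satisfies

$$\theta(Q(x))\leqslant\theta(x)-\tau\delta^2/2\quad(x\in K_\varepsilon),\qquad \theta(Q(x))\leqslant2\varepsilon\quad(x\in K\setminus K_\varepsilon).$$

It follows that $Q(K)\subset K$, and that some iterate $Q^N$ sends $K$ into $\{\theta\leqslant2\varepsilon\}$. The map $Q$ fixes $\overline x$ and $z$, since they minimise $\theta$. Thus the image under $Q^N$ of the path $[\overline x,y]\cup[y,z]$ joins $\overline x$ to $z$ without meeting $\partial O'$. This is impossible, and the claim follows.

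By (2.1), $l$ is now affine on $[\overline x,y]$ for every $y\in B$. Hence $l(y)=l(\overline x)+Dl(\overline x)(y-\overline x)$ on $B$, contrary to the hypothesis. $\square$

COROLLARY 3.1. *Assume* (H), *let $f,g,l$ be $C^1$, and let $X'$ be connected.*

(i) *If $l$ is real analytic and some $\overline x\in X$ is isolated in $S(\overline x)$, then $l$ is affine.*

(ii) *If $r=n$, then $X'$ is convex, $l$ is affine, and the components of $f$ and $g$ are convex.*

PROOF: Part (i) follows from Theorem 3.1 and the identity theorem. In (ii), the level sets of $l$ are discrete by Lemma 2.1. So $l$ is locally affine, and hence affine. Its linear part is injective, and (2.2) forces $\eta(x,y)=x-y$. $\square$

We turn to the duals. For a nonnegative $m\times p$ matrix $U$ with rows $u_i^T$, and for $\omega\in\mathbb R^m$, put

$$L_i(x,U)=\frac{f_i(x)+u_i^Tg(x)}{l_i(x)},\qquad G_i(x,\omega,U)=f_i(x)-\omega_il_i(x)+u_i^Tg(x).$$

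The first dual in [**3**] requires $x$ to be stationary for $\lambda^TL(\cdot,U)$, for some nonzero $\lambda\geqq0$. The second requires the same for $\lambda^TG(\cdot,\omega,U)$.

THEOREM 3.2. *Assume* (H), *and let $f,g,l$ be $C^1$. Let $\psi$ be either $\lambda^TL(\cdot,U)$ or $\lambda^TG(\cdot,\omega,U)$, where $\lambda\geqq0$. Suppose that $\nabla\psi(\overline x)=0$ and that $l$ is not affine on any neighbourhood of $\overline x$. Then $\overline x$ lies on a nontrivial continuum of stationary points of $\psi$. In particular, $\nabla^2\psi(\overline x)$ is singular whenever it exists.*

PROOF: By Theorem 3.1, the first assertion follows once we show that $\nabla\psi=0$ on $Z(\overline x)$.

Let $\psi=\lambda^TG$. By (2.1),

$$\psi(x)-\psi(\overline x)\geqslant\nabla\psi(\overline x)^T\eta(x,\overline x)=0\qquad(x\in X').$$

For $z\in Z(\overline x)$ we have $G(z,\omega,U)\leqq G(\overline x,\omega,U)$. Hence $z$ also minimises $\psi$, and $\nabla\psi(z)=0$. Moreover, $G_i(z,\omega,U)=G_i(\overline x,\omega,U)$ whenever $\lambda_i>0$.

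Let $\psi=\lambda^TL$, and take $\omega=L(\overline x,U)$. Then $L_i=\omega_i+G_i/l_i$ and $G(\overline x,\omega,U)=0$. At a zero of $G_i$ we have $\nabla L_i=\nabla G_i/l_i$. Apply the previous case with the weights $\lambda_i/l_i(\overline x)$. Since $l(z)=l(\overline x)$, it gives $\nabla\psi(z)=0$ for $z\in Z(\overline x)$.

Finally, take stationary points $z_\nu\to\overline x$ with $z_\nu\neq\overline x$. Every cluster point of $(z_\nu-\overline x)/|z_\nu-\overline x|$ lies in the kernel of $\nabla^2\psi(\overline x)$. $\square$

REMARK 3.1. Three scalar examples show what Theorem 3.1 depends on.

(a) *Smoothness of $l$.* On $\mathbb R$, take $l=1+|x|$, $f=x^2$ and $g=x^2-1$. Condition (H) holds with $\eta(x,y)=|x|-y$ for $y\geqslant0$ and $\eta(x,y)=-|x|-y$ for $y<0$. The solution is unique.

(b) *Smoothness of $f$.* Let $C$ be the Cantor set, and let $\varphi'$ be the Cantor function, extended by constants. Take $l=x_1+\varphi(x_2)$, $X'=\{l>0\}$, $f=(l-1)^2+\operatorname{dist}(x_2,C)$ and $g=l-2$. Condition (H) holds with the kernel that moves $y_2$ to a nearest point of $C$ and $l(y)$ to $l(x)$. The solution set is totally disconnected, although $l$ is $C^1$ and is not affine near any solution.

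(c) *Pre-invexity rather than invexity.* On $\mathbb R$, take $l=\exp x$, $f=(l-1)^2$ and $g=l-2$. Then $f$, $g$ and $\pm l$ are invex with the kernel $\exp(x-y)-1$, and the solution is unique.

## 4. LOWER BOUND II

Fix integers $d_1,\dots,d_m\geqslant1$, not all equal to $1$, and put

$$d=\max_id_i,\qquad I=\{(i,j)\mid2\leqslant j\leqslant d_i\},\qquad k=|I|=\sum_{i=1}^m(d_i-1).$$

For $l$ of class $C^d$ and $1\leqslant j\leqslant d$, define

$$P_{ij}(y,h)=\frac1{j!}\frac{d^j}{dt^j}\,l_i(y+th)\Big|_{t=0}.$$

This is a form of degree $j$ in $h$, with gradient

$$a_{ij}(y,h)=\nabla_hP_{ij}(y,h)=\frac1{(j-1)!}\frac{d^{j-1}}{dt^{j-1}}\,\nabla l_i(y+th)\Big|_{t=0}.\tag{4.1}$$

If $l$ is affine on $[y,y+h]$, then $P_{ij}(y,h)=0$ for all $(i,j)\in I$.

PROPOSITION 4.1. *Let $l$ be $C^d$, and let $Z\subset X'$ satisfy $\mathcal H^k(Z)=0$. Then almost every $y\in X'$ has the following property. If $z\in Z$, $[y,z]\subset X'$ and $l$ is affine on $[y,z]$, then the vectors $a_{ij}(y,z-y)$, $(i,j)\in I$, are linearly dependent.*

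PROOF: The set of pairs $(y,z)$ with $[y,z]\subset X'$ is open. On it define, for each $i$ and each rational $t\in(0,1]$,

$$\Phi_{it}(y,z)=\frac{l_i(z+t(y-z))-l_i(z)}{t}-\nabla l_i(z)^T(y-z).$$

These functions are $C^1$, and they vanish when $l$ is affine on $[y,z]$. Moreover,

$$\nabla_y\Phi_{it}(y,z)=\nabla l_i(z+t(y-z))-\nabla l_i(z).$$

Let $W$ be the span of these gradients at a given pair. By continuity, $W$ contains $\nabla l_i(x)-\nabla l_i(z)$ for every $x\in[y,z]$. Differentiating along the segment at $y$ and using (4.1), we find that $W$ contains $a_{ij}(y,z-y)$ for every $(i,j)\in I$.

Suppose that the property fails at $y$, with witness $z$. Then $\dim W\geqslant k$. So some $k$ of the functions $\Phi_{it}$ vanish at $(y,z)$ and have independent gradients in $y$. For each choice of $k$ functions, Lemma 2.2(ii) confines $y$ to a null set. There are only countably many choices. $\square$

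This already gives a bound for smooth denominators.

THEOREM 4.1. *Assume* (H), *and let $l$ be $C^d$. Suppose that the forms $P_{ij}(y_0,\cdot)$, $(i,j)\in I$, are a regular family for some $y_0\in X'$. Then every centre $Z$ has $\mathcal H^k(Z)>0$. If also* (E) *holds and $f,g$ are continuous, then $\mathcal H^k(S(\overline x))>0$ for every $\overline x\in X$.*

PROOF: By compactness of the unit sphere, the family remains regular for all $y$ in a ball $B\subset X'$ about $y_0$. Regularity implies that $l$ is not constant. So a centre $Z$ is null, by Lemma 2.1(ii).

For $y\in B\setminus Z$, take $z\in Z$ as in Definition 2.3. Then $z-y$ is a nonzero common zero of the forms $P_{ij}(y,\cdot)$, and the vectors $a_{ij}(y,z-y)$ are independent. Since $B\setminus Z$ is not null, Proposition 4.1 gives $\mathcal H^k(Z)>0$. The last assertion follows from Lemma 2.1(i). $\square$

For instance, take every $d_i=2$. If the $m$ Hessian forms of the denominators are a regular family at one point, then the bound is $m$.

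For the rest of this section, let $l$ be a non-affine polynomial map, and take $d_i=\max\{1,\deg l_i\}$. Put $J=\{i\mid d_i\geqslant2\}$, and let $p_i$ be the leading form of $l_i$ for $i\in J$. Define the real singular cone and its codimension by

$$\Sigma=\{h\in\mathbb R^n\mid p_i(h)=0\ (i\in J),\ \text{and the }\nabla p_i(h)\ (i\in J)\text{ are linearly dependent}\},$$

$$b=n-\dim\Sigma.$$

We have $0\in\Sigma$ and $1\leqslant b\leqslant n$. If the $p_i$ are a regular family, then $b=n$.

The next proposition shows that, at almost every point, the leading forms control all the lower Taylor forms.

PROPOSITION 4.2. *Almost every $y\in\mathbb R^n$ has the following property. If $h\notin\Sigma$ and $P_{ij}(y,h)=0$ for all $(i,j)\in I$, then the vectors $a_{ij}(y,h)$, $(i,j)\in I$, are linearly independent.*

PROOF: The pairs $(y,h)$ that violate the assertion form a semialgebraic set. Suppose that its projection is not null. Then there is a $C^1$ map $h(y)$, on a nonempty open set, such that every pair $(y,h(y))$ violates the assertion. Since $\deg l_i\leqslant d_i$,

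$$l_i(y+th(y))=l_i(y)+tP_{i1}(y,h(y))\qquad(t\in\mathbb R).$$

Differentiate this identity in $y$ at a fixed point. Write $N=-Dh(y)^T$ and $a_{ij}=a_{ij}(y,h(y))$. By (4.1), the polynomial

$$(\mathrm{Id}-tN)\sum_{j=1}^{d_i}t^{j-1}a_{ij}$$

has degree at most one in $t$. Comparing coefficients, we obtain for $i\in J$

$$Na_{ij}=a_{i,j+1}\quad(2\leqslant j<d_i),\qquad Na_{i,d_i}=0.\tag{4.2}$$

Now $P_{i,d_i}(y,\cdot)=p_i$, so $h(y)$ is a common zero of the $p_i$ outside $\Sigma$. Hence the vectors $a_{i,d_i}=\nabla p_i(h(y))$, $i\in J$, are independent.

By the choice of $h(y)$, there is a nontrivial relation $\sum_{(i,j)\in I}c_{ij}a_{ij}=0$. Let $s$ be the largest value of $d_i-j$ with $c_{ij}\neq0$. Applying $N^s$ and using (4.2), we get a nontrivial relation among the $a_{i,d_i}$. This is a contradiction. $\square$

THEOREM 4.2. *Assume* (H), *and let $l$ be a non-affine polynomial map. Put*

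$$\kappa=\min\Big\{\sum_{i=1}^m(d_i-1),\ b\Big\}.$$

*Then every centre $Z$ has $\mathcal H^\kappa(Z)>0$. If also* (E) *holds and $f,g$ are continuous, then*

$$\mathcal H^\kappa(S(\overline x))>0\qquad\text{for every }\overline x\in X.$$

PROOF: Suppose that a centre $Z$ has $\mathcal H^\kappa(Z)=0$. Then $\mathcal H^k(Z)=\mathcal H^b(Z)=0$. For $y\in X'$, take $z\in Z$ as in Definition 2.3. Propositions 4.1 and 4.2 together show that $z-y\in\Sigma$ for almost every $y$. Thus almost all of $X'$ lies in $Z-\Sigma$.

On the other hand, $\Sigma$ is a countable union of Lipschitz images of subsets of $\mathbb R^{n-b}$. So $Z-\Sigma$ is a countable union of Lipschitz images of subsets of $Z\times\mathbb R^{n-b}$. By Lemma 2.2(i) it is null, a contradiction. The last assertion follows from Lemma 2.1(i). $\square$

REMARK 4.1. A centre for $l$ is also a centre for any family of linear combinations of the $l_i$. The bounds may therefore be computed from any such family. This is useful when some denominators coincide.

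Let $\mathcal P$ be the vector space of polynomial maps $l:\mathbb R^n\to\mathbb R^m$ with $\deg l_i\leqslant d_i$.

COROLLARY 4.1. *Assume* (H), *and let $l$ be a non-affine polynomial map. Then $n\geqslant r+\kappa$. Consequently, if $k\geqslant1$ and $n<\sum d_i$, the members of $\mathcal P$ that satisfy* (H) *for some $X'$, $f$ and $g$ form a null set.*

PROOF: For the inequality, apply Theorem 4.2 to a level set, using Lemma 2.1(ii).

Almost every $l\in\mathcal P$ has degrees exactly $d_i$, has $b=n$, and has $\operatorname{rank}Dl(0)=\min\{m,n\}$. An affine relation among polynomials on $X'$ holds everywhere, so such an $l$ has $r\geqslant\min\{m,n\}$. Condition (H) then gives

$$n\geqslant\min\{m,n\}+\min\{k,n\}.$$

Both terms are positive, so $n\geqslant m+k=\sum d_i$. $\square$

## 5. SHARPNESS OF THE BOUNDS

We keep the integers $d_i$, the set $I$ and the number $k\geqslant1$. We first construct polynomial maps that are affine along many lines, and remain so under perturbation.

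Let $s\geqslant1$. Write the points of $\mathbb R^k\times\mathbb R^s$ as $(\zeta,w)$, with the coordinates of $\zeta$ indexed by $I$, and let $\pi(\zeta,w)=w$. Put

$$q_i^0(\zeta,w)=\sum_{j=2}^{d_i}\zeta_{ij}^{\,j-2}\big(\zeta_{ij}^2-|w|^2\big).$$

LEMMA 5.1. *There is $\varepsilon>0$ with the following property. Let $q$ be a polynomial map with $\deg q_i\leqslant d_i$, whose coefficients of degree at least two are within $\varepsilon$ of those of $q^0$. Let $|y|\leqslant\varepsilon$, and let $A$ be a linear map with $\|A-\pi\|\leqslant\varepsilon$. Then, for every $c\in\mathbb R^s$ and $\sigma\in\{-1,1\}^I$, there is $h=(\xi,w)$ such that $q$ is affine on $y+\mathbb Rh$ and*

$$Ah=c,\qquad |c|/2\leqslant\sigma_{ij}\xi_{ij}\leqslant2|c|\quad\big((i,j)\in I\big).$$

PROOF: If $c=0$, take $h=0$. Otherwise scale so that $|c|=1$. Let $\xi$ range over the box $1/2\leqslant\sigma_{ij}\xi_{ij}\leqslant2$. For small $\varepsilon$, the equation $A(\xi,w)=c$ determines $w$ as an affine function of $\xi$, with $w=c+O(\varepsilon)$. The Taylor forms of $q$ therefore satisfy

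$$P_{ij}(y,h)=\xi_{ij}^{\,j-2}(\xi_{ij}^2-1)+O(\varepsilon),$$

uniformly in all the data. For small $\varepsilon$, this function has one strict sign on the face $\sigma_{ij}\xi_{ij}=1/2$ and the opposite sign on the face $\sigma_{ij}\xi_{ij}=2$.

The Poincaré–Miranda theorem [**7**] states that $k$ continuous functions on a $k$-dimensional box have a common zero if each has opposite signs on its own pair of opposite faces. At such a zero, $q(y+th)$ has no terms of degree two or more in $t$. $\square$

THEOREM 5.1. *Let $d_1,\dots,d_m\geqslant1$, with $k=\sum(d_i-1)\geqslant1$. There are programs with polynomial data that satisfy* (H), (E) *and the Slater condition, have weakly efficient solutions, and behave as follows.*

(i) *For every $b\geqslant1$, there is one with $n=m+b$, with denominators of degrees $d_i$ and singular cone of codimension $b$. In it, $S(\overline x)$ is a manifold of dimension $\min\{k,b\}$ for every weakly efficient $\overline x$.*

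(ii) *For every $n\geqslant\sum d_i$, each $l$ in some nonempty open subset of $\mathcal P$ is the denominator of one. In it, $S(\overline x)$ is a manifold of dimension $k$ for every weakly efficient $\overline x$.*

PROOF: Let $\kappa=\min\{k,b\}$ in (i), and $\kappa=k$ in (ii). Write

$$x=(\zeta,u,v)\in\mathbb R^\kappa\times\mathbb R^{n-m-\kappa}\times\mathbb R^m.$$

*The denominators.* We distinguish three cases.

(A) In (i) with $b\leqslant k$, there is no variable $u$. Take $l=e+v+q(\zeta)$.

(B) In (i) with $b>k$, take $l=e+v+q(\zeta,u)$, where $q$ is as in Lemma 5.1 with $w=u$.

(C) In (ii), use Lemma 5.1 with $w=(u,v)$. Take any $l\in\mathcal P$ sufficiently close to $e+v+q^0$.

In (A) and (B), we choose $q(0)=0$, and $q_i=0$ when $d_i=1$. We choose the other $q_i$ to have degree $d_i$, with leading forms that are a regular family in their $b$ variables. This is possible because regular families are dense. Then $\Sigma$ is the $v$-subspace, which has codimension $b$.

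*The domain.* Put

$$\Pi(x)=(u,\ l(x)-l(0)),\qquad\Theta(x)=(\zeta,\Pi(x)).$$

In each case $D\Theta(0)$ is invertible and $l(0)>0$. Choose an open ball $B$ about $0$ on which $l>0$ and $\Theta$ is a diffeomorphism onto its image. In (B) and (C), let its radius be at most $\varepsilon$. In (C), we also arrange that $\|D\Pi-\pi\|\leqslant\varepsilon$ on $B$. Choose $\rho>0$ so small that the closure of

$$V=(-\rho,\rho)^\kappa\times\{w\in\mathbb R^{n-\kappa}\mid|w|<\rho/4\}$$

lies in $\Theta(B)$. Set $X'=B\cap\Theta^{-1}(V)$. The closure of $X'$ is a compact subset of $B$, so $X'$ is both open and closed in $\Theta^{-1}(V)$.

*The kernel.* Given $x,y\in X'$, put

$$c=(0,\ l(x)-l(0))-\Pi(y).$$

Then $|c|<\rho/2$. We seek a vector $h$, with $\zeta$-component $\xi$, such that $l$ is affine on $y+\mathbb Rh$ and

$$D\Pi(y)h=c,\qquad|\xi_\alpha|<\rho,\qquad\xi_\alpha\,\zeta_\alpha(y)\leqslant0\quad\text{for every index }\alpha.\tag{5.1}$$

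In (A), take $\xi=0$ and the $v$-component $l(x)-l(y)$. In the other cases choose signs with $\sigma_\alpha\zeta_\alpha(y)\leqslant0$. In (B), apply Lemma 5.1 with $A=\pi$ and with $-u(y)$ in place of $c$. Then choose the $v$-component so that $Dl(y)h=l(x)-l(y)$. In (C), apply the lemma with $q=l$ and $A=D\Pi(y)$.

Set $\eta(x,y)=h$. Since $\Pi$ is affine along the line, (5.1) gives

$$u(y_t)=(1-t)u(y),\qquad l(y_t)=tl(x)+(1-t)l(y).\tag{5.2}$$

By (5.1) and (5.2), $\Theta(y_t)\in V$ for $0\leqslant t\leqslant1$. The segment starts in $X'$ and is connected, so all of it lies in $X'$.

*The program.* Choose any $c^1,\dots,c^m\in\mathbb R^m$ with $|c^i-l(0)|<\rho/8$, and put

$$f_i(x)=|u|^2+|l(x)-c^i|^2,\qquad g(x)=|l(x)-l(0)|^2-\rho^2/64.$$

By (5.2) and convexity of the squared norm, (H) and (E) hold. Also $g(0)<0$. A point with $u=0$ and $l=c^1$ is feasible and minimises $F_1$, so it is weakly efficient.

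Let $\overline x$ be weakly efficient. Each function $f_i-F_i(\overline x)l_i$ is a strictly convex function of $\Pi(x)$, and $\Pi(X)$ is convex. Suppose that some $x\in S(\overline x)$ had $\Pi(x)\neq\Pi(\overline x)$. Then a feasible point over the midpoint of these two values would have $F<F(\overline x)$. Hence

$$S(\overline x)=\{x\in X'\mid\Pi(x)=\Pi(\overline x)\},$$

and $\Theta$ maps this set diffeomorphically onto an open cube of dimension $\kappa$. $\square$

Part (i) shows that Theorem 4.2 is exact. With $b=1$, it also shows that the continuum in Theorem 3.1 may be just an arc, whatever the degrees. Part (ii) shows that the threshold $\sum d_i$ in Corollary 4.1 is exact. Its open set contains maps whose Taylor forms at $0$ are a regular family, so Theorem 4.1 is exact as well.

Finally, the bound on $S(\overline x)$ in Theorem 4.2 fails without (E).

EXAMPLE 5.1. In the variables $(\zeta_1,\zeta_2,s,v_1,v_2)$, put

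$$l_i=v_i+\zeta_i(s+\zeta_i)\quad(i=1,2),\qquad X'=\{s>0,\ l>0\},$$

$$f_1=f_2=|l-e|^2+s|\zeta|^2,\qquad g=l_1-2.$$

At a common zero of the leading forms with $(\zeta,s)\neq0$, we have $s\neq0$. Their Jacobian in $\zeta$ is then diagonal with entries $\pm s$. Thus $b=3$ and $\kappa=k=2$.

For fixed $\zeta$, the map $l$ is affine in $(s,v)$. Let $\eta(x,y)$ keep $\zeta(y)$ fixed, move $s(y)$ to $0$, and move $l(y)$ to $l(x)$. Then (H) holds, but every segment ends on $\partial X'$. The weakly efficient solutions form the half-line $\{\zeta=0,\ v=e,\ s>0\}$, which has dimension one.

## 6. CONCLUSION

For $C^1$ data, the hypothesis of [**3**] covers an isolated solution only when the denominators are affine near it. Under (E), each degree beyond the first of a generic polynomial denominator forces one more dimension of solutions. A duality theory for non-affine smooth denominators and isolated solutions must therefore use a different hypothesis, such as invexity or the sign conditions of [**5**].

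We leave two questions open. The first is whether, for $C^1$ data, the bounds of Section 4 hold for topological dimension, as the bound of Section 3 does.

The second concerns the saddle point theorem of [**3**], which needs no derivatives. By (2.2), $r\leqslant n$ as soon as $l$ is differentiable at one point. We do not know whether (H) implies $r\leqslant n$ when $l$ is only continuous.
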